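# COMPARING GRAPHLET SPECTRA IS AS HARD AS LEARNING WITH ERRORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The graphlet kernel describes a graph by the histogram of its $k$-node subgraphs, which has $2^{(1/2+o(1))k^2}$ bins. Random and optical feature maps were introduced to avoid this cost. We show that, if Ring Learning With Errors is exponentially hard, any method that keeps the discriminating power of the histogram needs time $2^{k^{2-o(1)}}$. Precisely, deciding whether two graphs with at most $2^k$ nodes have almost equal or almost disjoint histograms takes time $2^{\Omega(k^2/\log^2k)}$. On smaller graphs, exhaustive enumeration is optimal up to a factor $\log^3k$ in the exponent. The bounds hold on average, for a two-class benchmark that the histogram learns from one example per class while every much faster classifier stays at chance. They follow from an unconditional encoding of lattice distances into graphlet histograms.

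**Index Terms:** Graph kernels, graphlets, random features, lower bounds, lattices

## 1. INTRODUCTION

Large graphs are often compared through their small pieces. Formally, draw $k$ distinct nodes of a graph $\mathcal G$, uniformly and in random order, and let $F$ be the adjacency matrix they induce. The isomorphism class of $F$ is a *graphlet*, and its law $\mathbf f_{\mathcal G}$ is the *$k$-spectrum* of $\mathcal G$. There are $N_k=2^{(1/2+o(1))k^2}$ graphlets. All logarithms below are in base two.

### 1.1. Classification from spectra

Ghanem, Keriven and Tremblay [1] replace the spectrum by the average of a cheap feature map $\varphi(F)$, a scheme they call GSA-$\varphi$. The largest separation that a bounded feature can produce between two graphs is

$$d_k(\mathcal G,\mathcal G')=\tfrac12\|\mathbf f_{\mathcal G}-\mathbf f_{\mathcal G'}\|_1=\max_{0\le\varphi\le1}\big|\mathbb E_{\mathcal G}\,\varphi(F)-\mathbb E_{\mathcal G'}\,\varphi(F)\big|.\tag{1}$$

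The second equality holds because $F$ is uniform within its isomorphism class.

The full histogram detects every constant separation in time $N_k^{O(1)}$. The question behind [1] is whether a well-chosen sampler and feature map can do the same much faster. We ask it of all algorithms, including those that read both graphs entirely.

### 1.2. Related work

Earlier results fall into three groups.

The first concerns approximation. Shervashidze et al. [2] estimate a spectrum in $\ell_1$ from $O(N_k)$ samples. Guarantees in kernel norms [1] or entry by entry [3] are far cheaper, but those distances can be tiny when $d_k$ is close to one. Sample lower bounds for arbitrary distributions [4] do not apply when the graphs themselves are the input.

The second concerns exact computation. Complete graph kernels are as hard as graph isomorphism [5]. Under the Exponential Time Hypothesis, the clique entry of the spectrum cannot be computed in time $g(k)v^{o(k)}$ on $v$ nodes, for any computable $g$ [6]. Such results depend on very rare subgraphs, and they say nothing about approximating (1) to constant accuracy.

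The third is closest to this work. O'Donnell, Wright, Wu and Zhou [7] derive hardness of approximate graph isomorphism from noisy parity equations. Abram et al. [8] build cryptography on the conjectured difficulty of recognizing a small random induced subgraph of a random graph. Neither treats the distance between two spectra. We know of no earlier lower bound for that problem that is superexponential in $k$.

Our construction borrows three ideas. Turning solutions of linear equations into isomorphisms is due to Cai, Fürer and Immerman [9]. Hiding a short error under wider noise is due to Goldreich and Goldwasser [10]. Packing about $\sqrt n$ variables into each node is familiar from birthday repetition [11]. The new step is to make a typical unlabelled graphlet reveal a noisy lattice coset of dimension almost $k^2$.

**Contribution:** we prove

- an unconditional reduction from approximate lattice distance to the distance between spectra (Theorem 1);
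- under exponential hardness of Ring-LWE, that the better of enumeration and sampling is optimal up to logarithmic factors in the exponent, even on average (Theorem 2);
- under exponential hardness of unstructured LWE, a lower bound $2^{\Omega((k/\log k)^{3/2})}$ (Theorem 2).

## 2. BACKGROUND

### 2.1. Cost of the histogram

Enumeration computes $d_k$ on graphs with $v$ nodes in time $v^{O(k)}$. Alternatively, by Cauchy–Schwarz, the empirical spectrum of $s$ samples satisfies

$$\mathbb E\,\|\hat{\mathbf f}_{\mathcal G}-\mathbf f_{\mathcal G}\|_1\le\sqrt{N_k/s}.\tag{2}$$

A sample can be put in canonical form by trying all $k!$ orders. So $d_k$ can be approximated to any fixed accuracy in time $2^{O(k\min(k,\log v))}\,\mathrm{poly}(v)$.

### 2.2. Learning with errors

Let $q$ be prime. The absolute value of an element of $\mathbb Z_q$ is that of its representative closest to zero.

In the Learning With Errors problem (LWE) [12], one receives a uniform matrix $A\in\mathbb Z_q^{2n\times n}$ and a vector $y$. Either $y$ is uniform, or $y=Az+e$ with $z$ uniform and $e$ an independent short noise vector. The *advantage* of a test is the difference between its acceptance probabilities in the two cases.

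In Ring-LWE [13], $n$ is a power of two, $q\equiv1\pmod{2n}$, and $Az=(a_1z,a_2z)$ for independent uniform $a_1,a_2\in\mathbb Z_q[X]/(X^n+1)$.

**Hypothesis (for either problem).** *There are constants $c_0,C_0>0$, primes $q=q(n)$ with $n^{20}\le q\le n^{C_0}$, and polynomial-time samplable noise laws with $\|e\|_\infty\le n$, such that the following holds for large $n$. No randomized algorithm running in time $2^{c_0n}$, even with advice depending on $n$, has advantage $1/n$ or more.*

This is the usual assumption of exponential hardness at polynomial modulus. The standard noise is a discretized Gaussian with its negligible tail removed. The known attacks take time $2^{\Omega(n)}$ for every fixed polynomial modulus, and both problems are supported by quantum reductions from worst-case lattice problems [12, 13]. The exponent 20 is not optimized.

### 2.3. Linear circuits with large gates

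A *circuit* over $\mathbb Z_q$ consists of gates and an ordered list of wires. An input wire enters a gate, an output wire leaves a gate, and an internal wire leaves one gate and enters a different one. Each wire leaving a gate carries a fixed linear combination of earlier wires entering that gate. A circuit therefore computes a matrix $A$.

For $r\le R$, a circuit has *shape* $(R,r)$ if it has at most $R$ gates and each gate meets at most $r$ wires.

**Lemma 1.** *The following circuits can be built in time $\mathrm{poly}(n,q)$.*

*(a) For a Ring-LWE matrix and a power of two $\rho\in[2,n]$: a circuit with $O\big(\frac{n\log n}{\rho\log\rho}\big)$ gates, each meeting at most $3\rho$ wires.*

*(b) For any $2n\times n$ matrix and any divisor $\rho$ of $n$: a circuit with $2(n/\rho)^2$ gates, each meeting at most $4\rho$ wires.*

*Proof.* (a) The field $\mathbb Z_q$ has a primitive $2n$-th root of unity. Hence $(a_1z,a_2z)$ is computed by three Fourier transforms of length $n$, diagonal scalings and one copying step.

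The fast Fourier transform [14] has $\log n$ levels, each of which combines positions that differ in one given bit. Any $\log\rho$ or fewer consecutive levels thus act separately on $n/\rho$ sets of $\rho$ positions. Cut the levels into such groups and use one gate per set. Scalings are absorbed into the gates. Copying takes $n/\rho$ gates, each with $\rho$ entering and $2\rho$ leaving wires.

(b) Split $A$ into $\rho\times\rho$ blocks and arrange one gate per block in a grid. Gate $(i,j)$ passes the input block $z_j$ down its column. It also adds $A_{ij}z_j$ to a partial sum that travels along its row. ∎

## 3. METHOD

We associate a graph $\mathcal G_y$ with each vector $y$. Every node holds one possible state of one gate, and edges depend on these states only through their differences. Adding a vector $Az$ to $y$ then only permutes the nodes. On the other hand, a random graphlet contains enough differences to locate $y$ modulo the image of $A$.

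### 3.1. Proposed construction

Fix a circuit of shape $(R,r)$ computing a matrix $A$ with $D$ rows. Add idle gates so that it has exactly $R$ gates. Fix integers $k,\sigma$ with

$$800R\log q\le k\le q,\qquad 1\le\sigma\le q.\tag{3}$$

We first remove parallel wires by adding $3R$ *relay* gates. Take the non-input wires in turn. Assign each to a relay that has so far received fewer than $r$ wires, none of them sharing a gate with it. The first condition excludes at most $R$ relays and the second at most $2r-2$, so a relay is always available.

An internal wire is cut in two by its relay, which copies the value. An output wire enters its relay and is not used there. The circuit still computes $A$, and now:

- there are $4R$ gates, each with at most $r$ entering wires, which we number from 1;
- every non-input wire joins two gates;
- any two gates are joined by at most one wire.

---

**Algorithm 1: the graph $\mathcal G_y$**

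**Input:** $y\in\mathbb Z_q^D$, indexed by the output wires.

**Tags.** Each gate owns $k^5$ *worker* tags. There are also $4Rk^5$ *beacon* tags, for a total of $M=8Rk^5\le k^6$.

**Tables**, drawn once and shared by all $y$. Draw independent fair bits $\beta(\tau,\tau')$ for beacon tags $\tau$ and worker tags $\tau'$, and $\gamma(\tau,\tau',a)$ for worker tags $\tau,\tau'$ and $a\in\mathbb Z_q$.

**Nodes.** A node is a triple $u=(\tau_u,x,\eta)$, where $\tau_u$ is a tag, $x\in\mathbb Z_q^r$ and $\eta\in\{0,\dots,\sigma-1\}^r$.

**Values.** Let $u$ be a worker of gate $g$. If $w$ is the $i$-th wire entering $g$, set

$$u[w]=\begin{cases}y_w+\eta_i&\text{if $w$ is an output wire,}\\ x_i&\text{otherwise.}\end{cases}$$

If $w$ leaves $g$, obtain $u[w]$ by applying the linear rule of $w$ to these values.

**Edges.**

1. Any two beacons are adjacent.
2. A beacon $u$ and a worker $u'$ are adjacent if $\beta(\tau_u,\tau_{u'})=1$.
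3. If a wire $w$ goes from the gate of a worker $u$ to that of a worker $u'$, they are adjacent if $\gamma(\tau_u,\tau_{u'},u[w]-u'[w])=1$.

There are no other edges.

---

The graph has $M(q\sigma)^r\le k^6q^{2r}$ nodes. It is built in time polynomial in its number of nodes.

### 3.2. Lattice distance and the spectrum

**Theorem 1.** *Assume (3).*

*(a) For all tables, all $y,z$ and every integer vector $e$,*

$$d_k(\mathcal G_y,\mathcal G_{y+Az+e})\le kr\|e\|_\infty/\sigma.$$

*(b) There is a map $\mathrm{Dec}$ from $k\times k$ adjacency matrices to $\mathbb Z_q^D$, computable from the circuit and the tables in time $2^{O(\log^2q)}$, with the following property. For each $y$, with probability at least $1-1/k$ over the tables, a sample $F$ from $\mathcal G_y$ satisfies*

$$\mathrm{Dec}(F)\in y+\{0,\dots,\sigma-1\}^D+\operatorname{im}A\tag{4}$$

*with probability at least $1-k^{-2}$.*

Suppose $y-y'$ is at $\ell_\infty$ distance at least $\sigma$ from $\operatorname{im}A$. Then the sets in (4) for $y$ and $y'$ are disjoint, so $d_k(\mathcal G_y,\mathcal G_{y'})\ge1-2k^{-2}$ with probability at least $1-2/k$. Together with (a), this is a worst-case reduction from the gap closest vector problem for the lattice $\operatorname{im}A+q\mathbb Z^D$.

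### 3.3. The lower bound

A *benchmark* is a pair of distributions on graphs, called classes 0 and 1. A classifier receives the full description of the benchmark, so it can generate its own training data. It then receives the adjacency matrix of a test graph from a uniformly chosen class. Its running time includes training.

**Theorem 2.** *Assume the hypothesis for Ring-LWE. There are $c,C>0$ such that the following holds for large $k$ and all $k^C\le v\le2^k$. Put*

$$\ell=\frac{\log v}{\log k},\qquad T=2^{\,c\,k\ell\log\ell/\log^2k}.$$

*There is a random benchmark on graphs with at most $v$ nodes, which can be drawn and sampled in time $\mathrm{poly}(v)$. With probability $1-o(1)$ it satisfies:*

*(i) any two graphs of the same class have $d_k\le1/k$, and any two graphs of different classes have $d_k\ge1-1/k$;*

*(ii) one feature $\varphi^*$, computable in time $2^{O(\log^2k)}$, returns the class of any such graph from a single sample $F$, with error at most $1/k$.*

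*Nevertheless, on average over the benchmark:*

*(iii) every classifier running in time $T$ has accuracy at most $1/2+o(1)$.*

*Consequently, no algorithm running in time $T$ distinguishes $d_k\le1/k$ from $d_k\ge1-1/k$, with success probability $2/3$, for all pairs of graphs with at most $v$ nodes.*

*Under the hypothesis for LWE, the same statements hold with $v=2^k$ and $T=2^{c(k/\log k)^{3/2}}$.*

| Number of nodes | Upper bound | Lower bound | Hypothesis |
|---|---|---|---|
| $v=2^k$ | $2^{O(k^2)}$ | $2^{\Omega(k^2/\log^2k)}$ | Ring-LWE |
| $k^C\le v\le2^k$ | $v^{O(k)}$ | $v^{\Omega(k/\log^3k)}$ | Ring-LWE |
| $v=2^k$ | $2^{O(k^2)}$ | $2^{\Omega((k/\log k)^{3/2})}$ | LWE |

**Table 1.** Time needed to approximate $d_k$ within any fixed additive error below $1/2$.

### 3.4. Proof of Theorem 1

*Proof.* Step 1 proves (a). Steps 2 to 5 construct the decoder.

**Step 1: a partial isomorphism.** Let $y'=y+Az+e$, and let $z_w$ be the value carried by wire $w$ on input $z$. On output wires, $z_w=(Az)_w$.

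We map nodes of $\mathcal G_y$ to nodes of $\mathcal G_{y'}$, fixing all beacons and all tags. For a worker, consider each wire $w$ entering its gate, say the $i$-th. If $w$ is an output wire, replace $\eta_i$ by $\eta_i-e_w$. Otherwise replace $x_i$ by $x_i+z_w$.

The map is defined when $\eta$ stays in its box, which excludes at most a fraction $r\|e\|_\infty/\sigma$ of the nodes. It is injective on its domain.

The map adds $z_w$ to $u[w]$ on every entering wire. For output wires this is because $y'_w+\eta_i-e_w=y_w+\eta_i+z_w$. By linearity, it does the same on every leaving wire. All differences $u[w]-u'[w]$ are therefore preserved, and the map is an isomorphism between induced subgraphs.

The two graphs have the same number of nodes. Their spectra thus share a common part whose mass is the probability that a sample lies in the domain. This probability is at least $1-kr\|e\|_\infty/\sigma$, which proves (a).

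**Step 2: a typical sample.** Fix $y$. Until the end of the proof, probabilities are over both the tables and the sample. Put $t=\lceil48\log q\rceil$. By (3), $k\ge16Rt$ and $k>10^4$.

We may draw the $k$ nodes independently, at a cost of at most $k^2/(2M)$ in total variation. We require three properties.

- The tags are distinct. This fails with probability at most $k^2/(2M)$.
- There are at least $0.45k$ beacons. By Hoeffding's inequality, this fails with probability at most $e^{-k/200}\le k^{-5}$.
- Each gate has at least $t$ workers. The expected number is $k/(8R)\ge2t$, so by Chernoff's bound this fails with probability at most $4Re^{-t/4}\le k^{-5}$.

Fix a sample with these properties, so that only the tables remain random. Since tags are distinct, different pairs of nodes read different table entries.

The degree in $F$ of a beacon has mean at least $0.725k-1\ge0.7k$. That of a worker has mean at most $k/2$. So the degree threshold $0.6k$ identifies the beacons, except with probability $ke^{-k/50}\le k^{-5}$.

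**Step 3: recovering the tags.** For each worker, take that worker, the first $t-1$ other workers and the first $t$ beacons of the sample. The decoder searches for an assignment of distinct tags of the right kinds to these $2t$ nodes that explains their $t\times t$ bipartite adjacency matrix through $\beta$.

Consider a wrong assignment that changes exactly $j\ge1$ tags. There are at most $(2tM)^j$ such assignments. At least $j/2$ of the changes are on one side, so at least $jt/2$ pairs read a different entry of $\beta$. Each such pair forces two distinct entries to be equal.

An entry occurs in at most two of these equalities, once under each assignment. The equalities therefore form paths and cycles of length at least two, and at least half of them are linearly independent over $\mathbb F_2$. They all hold with probability at most $2^{-jt/4}$.

Since $M\le q^6$, $2^{-t/4}\le q^{-12}$ and $4t\le k\le q$, the probability that a wrong assignment survives for some worker is at most

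$$k\sum_{j\ge1}\big(2tM2^{-t/4}\big)^j\le4ktq^{-6}\le k^{-4}.\tag{5}$$

Otherwise the decoder knows the tag, and hence the gate, of every worker.

**Step 4: recovering the differences.** Let $w$ go from gate $g$ to gate $g'$, and take the first $t$ workers of each. Since $w$ is the only wire joining these gates, their $t\times t$ adjacency matrix is given by rule 3 for $w$. The decoder searches for $2t$ values in $\mathbb Z_q$ that explain this matrix through $\gamma$.

Write a candidate as $u[w]+\delta_u$. If $\delta$ is constant, the candidate gives the correct differences. Otherwise subtract a constant so that 0 is a most frequent value of $\delta$, and let $j\ge1$ be the number of its nonzero entries. There are at most $(2tq)^j$ such vectors.

Suppose $\delta$ takes the value $a$ at $n_a$ workers of $g$ and $n'_a$ workers of $g'$. Then $n_a+n'_a\le2t-j$ for every $a$, so

$$\sum_an_an'_a\le\frac14\sum_a(n_a+n'_a)^2\le\frac{(2t-j)\,2t}{4}=t^2-\frac{jt}2.$$

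Hence at least $jt/2$ pairs have $\delta_u\ne\delta_{u'}$. Each forces two distinct entries of $\gamma$ to be equal, and different pairs involve disjoint entries.

There are at most $(4R)^2\le k^2$ non-input wires. The probability that a nonconstant $\delta$ survives on some wire is therefore at most

$$k^2\sum_{j\ge1}\big(2tq2^{-t/2}\big)^j\le k^{-5}.\tag{6}$$

**Step 5: running the circuit.** Let $u_g$ be the first sampled worker of gate $g$. For every wire $w$ from $g$ to $g'$, the decoder now knows

$$\Delta_w=u_g[w]-u_{g'}[w].$$

For any wire $w$ entering a gate $g'$, put $p_w=u_{g'}[w]$. If the linear rule of a non-input wire $w$ has coefficients $c_{ww'}$, then

$$p_w=\sum_{w'}c_{ww'}\,p_{w'}-\Delta_w,\tag{7}$$

where the sum involves only earlier wires.

The decoder solves the same recursion with zero on the input wires, and obtains values $\tilde p_w$. The difference $p-\tilde p$ satisfies (7) without the term $\Delta_w$. So it is the evaluation of the circuit on the input $z=(p_w)_{w\text{ input}}$.

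On the output wires, $p=y+\eta$ for some $\eta\in\{0,\dots,\sigma-1\}^D$. Hence $\tilde p=y+\eta-Az$ on those wires. The decoder returns this vector, which satisfies (4). If any step cannot be carried out, it returns 0.

The total failure probability is at most $k^2/M+k^{-4}+4k^{-5}\le k^{-3}$. Markov's inequality over the tables gives the probabilities stated in (b). There are $O(k^2)$ searches, each over at most $M^{2t}$ or $q^{2t}$ candidates, so the running time is $2^{O(\log^2q)}$. ∎

### 3.5. Proof of Theorem 2

*Proof.* We choose the parameters, then verify the three properties.

**Step 1: parameters.** Put $R=\lfloor k/(1600C_0\log k)\rfloor$.

For Ring-LWE, take a small constant $c_1>0$ and then a large constant $C$. Let $\rho$ be the largest power of two not exceeding $c_1\ell$. Since $\ell\ge C$, we have $\rho\ge2$. Let $n$ be the largest power of two not exceeding $c_1k\rho\log\rho/\log^2k$, and put $r=3\rho$. Thus

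$$n=\Theta(k\ell\log\ell/\log^2k).$$

Since $\ell\le k/\log k$, we have $r\le R$ and $n\le k^2$. Lemma 1(a) gives a circuit with $O(c_1k/\log k)\le R$ gates. The number of nodes is at most

$$k^6q^{2r}\le k^{6+12C_0\rho}\le k^\ell=v.$$

For LWE, put $\rho=\lfloor R/4\rfloor$, $n=\rho\lfloor\sqrt\rho\rfloor$ and $r=4\rho$. Thus $n=\Theta((k/\log k)^{3/2})$. Lemma 1(b) gives at most $2\rho\le R$ gates, and the number of nodes is at most $k^6q^{2R}\le k^62^{k/400}\le2^k$.

In both cases the circuit has shape $(R,r)$, and for large $k$,

$$r\le n,\qquad k\le n^2,\qquad n\le k^2,\qquad\log v=o(n).$$

In particular $k\le q\le k^{2C_0}$, and (3) holds with $\sigma=n^8$.

The benchmark consists of the random matrix $A$, the tables, and an independent uniform vector $\mu\in\mathbb Z_q^{2n}$. A graph of class $b\in\{0,1\}$ is

$$\mathcal G_{b\mu+Az+e},\tag{8}$$

with $z$ uniform and $e$ drawn from the noise law.

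**Step 2: each class is concentrated.** By Theorem 1(a), every graph $\mathcal G$ of class $b$ satisfies

$$d_k(\mathcal G,\mathcal G_{b\mu})\le krn/n^8\le k/n^6\le k^{-2}.\tag{9}$$

Two graphs of the same class are therefore at distance at most $2k^{-2}$.

**Step 3: one feature separates the classes.** There are more than $q^n$ vectors $\xi\in\{0,\dots,\lfloor\sqrt q\rfloor\}^{2n}$, so two of them give the same value of $\xi^TA$. Their difference is a nonzero integer vector $\xi$ with $\|\xi\|_\infty\le\sqrt q$ and $\xi^TA=0$ in $\mathbb Z_q^n$. Choose it as a function of $A$.

Put $\theta=2n\sigma\sqrt q$ and define

$$\varphi^*(F)=\mathbf 1\big\{|\langle\xi,\mathrm{Dec}(F)\rangle|>\theta\big\}.$$

Since $q$ is prime, $\langle\xi,\mu\rangle$ is uniform in $\mathbb Z_q$. Its absolute value exceeds $2\theta$ except with probability $(4\theta+1)/q\le9/n$, where we used $q\ge n^{20}$. Also, except with probability $2/k$, the tables satisfy Theorem 1(b) for both $y=0$ and $y=\mu$. Assume that both events hold.

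Whenever (4) holds for $y=b\mu$, the value $\langle\xi,\mathrm{Dec}(F)\rangle$ is within $\theta$ of $b\langle\xi,\mu\rangle$. Hence $\varphi^*(F)=b$. By (9), $\varphi^*$ errs with probability at most $2k^{-2}$ on every graph of either class. By (1), graphs of different classes are at distance at least $1-4k^{-2}$. This proves (i) and (ii).

**Step 4: a classifier gives an attack.** Suppose a classifier runs in time $T$ and has accuracy $1/2+\varepsilon$. Given a challenge $(A,y)$, draw the tables, the vector $\mu$ and a fair bit $b$. Run the classifier on this benchmark with test graph $\mathcal G_{y+b\mu}$, and accept if it answers $b$.

If $y=Az+e$, the test graph has the law (8), and we accept with probability $1/2+\varepsilon$. If $y$ is uniform, then $y+b\mu$ is independent of $b$ and of the benchmark, and we accept with probability exactly $1/2$.

This attack has advantage $\varepsilon$ and takes time $T+\mathrm{poly}(v)$, with $k$ and $v$ as advice. For small enough $c$, its time is at most $2^{c_0n}$. The hypothesis gives $\varepsilon<1/n$, which proves (iii).

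Finally, an algorithm for the distance problem yields a classifier, by comparing the test graph with $\mathcal G_0$. By (i), its accuracy is at least $2/3-o(1)$. After halving $c$ to cover the cost of building $\mathcal G_0$, this contradicts (iii). ∎

## 4. CONSEQUENCES

### 4.1. The histogram learns from one example per class

Assume (i), and take one training graph from each class. Estimate their spectra $\hat{\mathbf f}_0,\hat{\mathbf f}_1$, and the spectrum $\hat{\mathbf f}$ of the test graph, from $s=k^2N_k$ samples each. By (2) and Markov's inequality, all three estimates are accurate to $0.1$ in total variation, except with probability $15/k$.

Let $\mathbf w$ be the indicator of the graphlets on which $\hat{\mathbf f}_1>\hat{\mathbf f}_0$. Then $\langle\mathbf w,\hat{\mathbf f}_1-\hat{\mathbf f}_0\rangle\ge0.8-1/k$, so $\langle\mathbf w,\hat{\mathbf f}_b\rangle$ is within $0.2+1/k$ of $b$.

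If the test graph has class $b$, it follows that $\langle\mathbf w,\hat{\mathbf f}\rangle$ is within $0.4+2/k$ of $b$. Thresholding at $1/2$ gives the correct class. So the sampled histogram with a linear classifier solves the benchmark in time $N_k^{O(1)}$.

### 4.2. Fast feature maps and neural networks

Statement (iii) covers GSA-$\varphi$ with any sampler and any feature map, random or learned, as well as graph neural networks. The only condition is that the whole computation can be simulated in time $T$. An optical projection with $m$ features takes $O(mk^2)$ arithmetic operations to simulate. Its constant physical running time therefore helps only if the number of features, the number of samples or the remaining computation is itself $T^{\Omega(1)}$.

By (ii), an excellent fast feature exists, and it needs only one graphlet. The difficulty lies in finding it.

### 4.3. Why the assumption is cryptographic

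The law of $F$ can be sampled, up to negligible error, by a Boolean circuit of size $\mathrm{poly}(v)$. Distinguishing $d_k\le1/4$ from $d_k\ge3/4$ is thus a case of the Statistical Difference problem, which lies in $\mathrm{AM}\cap\mathrm{coAM}$ (see [15]).

A many-one reduction from $n$-variable 3-SAT to this problem in time $2^{o(n)}$ would therefore give Arthur–Merlin proofs of unsatisfiability in time $2^{o(n)}$. No such proofs are known. This is an obstacle to deriving Theorem 2 from the Exponential Time Hypothesis.

## 5. CONCLUSION

A typical $k$-node subgraph can carry a lattice problem of dimension $k^2/\log^2k$. As a result, an algorithm that compares spectra in time $2^{o(k^2/\log^2k)}\,\mathrm{poly}(v)$ would break Ring-LWE, with the parameters of Section 2.2, in subexponential time. Barring such an attack, a guarantee that a fast feature map matches the histogram must rest on assumptions about the graphs.

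Two questions remain open. The first is whether the factor $\log^2k$ can be removed, which would give the lower bound $N_k^{\Omega(1)}$. The second is whether the exponent $2-o(1)$ also follows from unstructured LWE, for which we obtain $3/2-o(1)$.
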